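# PAYING FOR THE RIGHT AMOUNT OF REASONING WITHOUT GROUND TRUTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A requester who cannot check answers wants agents to reason whenever the gain in the swarm's accuracy exceeds the cost. Agreement payments can miss this optimum by a constant at every reward level. We construct a payment, computed from the answers to one question, under which every coarse correlated equilibrium of $n$ agents is within $n^{-1/4+o(1)}$ of the optimum. Skills, costs and question difficulty are unknown. We assume that no agent favors a wrong answer, that reasoning only corrects errors, and that the plurality vote is right with probability at least $p>1/2$. In a polynomial-size swarm, selfish EXP3 controllers reach loss $\varepsilon$ after
$$\exp\Big((1+o(1))\,\frac{\ln^2(1/\varepsilon)}{4\,\Phi^{-1}(p)^2}\Big)$$
questions, where $\Phi$ is the standard normal distribution function. No procedure without labels, even a central planner, improves the constant in this exponent.

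## 1 INTRODUCTION

Extra reasoning is most valuable on questions where a swarm's vote is close. Those are also the questions on which peers are the worst substitute for an answer key. Anonymous (2026) study a loop in which controllers choose LLM reasoning settings, receive peer payments and learn with EXP3, while the requester takes a plurality vote. Their experiments show no clear accuracy benefit, and they call for systems that allocate computation across tasks. We ask: **can payments computed from peer answers make selfish controllers buy the reasoning that a fully informed requester would buy?**

Peer prediction mainly seeks truthful reports or a prescribed effort (Dasgupta & Ghosh, 2013; Shnayder et al., 2016; Kong, 2020; Azrieli, 2022; Zhang & Schoenebeck, 2023). Liu & Chen (2016) learn a reward level for agreement, and Feng et al. (2022) prove that a family of learners converges to truthful binary reports up to relabeling. Surrogate scores correct for peer error rates that can be estimated across tasks (Liu et al., 2020). Here the error rate changes from question to question, and so does the desirable effort. Committee models treat costly information for identical voters in a specified environment (Martinelli, 2006; Gersbach et al., 2022). The compute auction of Velasco et al. (2026) is efficient, but uses information about answer quality.

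To our knowledge, we give the first peer payment that makes every equilibrium allocation of effort nearly efficient when skills, costs and difficulty are unknown. The target is each agent's marginal contribution, as in Groves (1973). The difficulty is that this contribution depends on an answer that even the whole swarm may get wrong. Our payment estimates a price at the *expected* vote tally, which always favors the correct answer. A curvature inequality for plurality voting shows that errors in this price cost only their square. The guarantee extends to no-regret learning by the smoothness argument of Roughgarden (2015).

We also determine how long learning must take. Polynomially many questions suffice with answer keys. Without them the number is superpolynomial, and our payment attains the optimal leading constant in its logarithm. Unbiased estimation of an approximating function, paired with nearly indistinguishable priors, is an established statistical method (Lepski et al., 1999; Cai & Low, 2011). It has been applied to binomial mixtures (Vinayak et al., 2019) and to estimating majority-vote accuracy (arXiv:2612.48663). We use this method. The incentive guarantee and the sharp learning horizon are our contributions.

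## 2 Actions, Payments and Welfare

**Questions and actions.** There are $n$ agents and $L\ge2$ labels. Agent $i$ has a menu $\mathcal A_i$ of at most $M$ actions. An action may be a reasoning setting, or a policy that reads the question and decides when to stop. A question specifies a correct label $Y$ and, for each agent and action, an answer distribution $\mu_i(a_i)$ and a cost $c_i(a_i)\in[0,1]$. Given the question and the actions, the answers $R_i\sim\mu_i(a_i)$ are independent. Controllers pass them on unchanged. Questions are independent draws from an unknown distribution, which we call an *instance*.

**The two objectives.** The requester delivers the plurality answer, breaking ties by a random priority order. Let $\operatorname{Acc}(a)$ be its probability of being correct on a given question at profile $a$. Let $t_i(a)$ be agent $i$'s expected payment on that question. Averaging over questions, welfare and utility are
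$$W(a)=\mathbb E\Big[\operatorname{Acc}(a)-\sum_i c_i(a_i)\Big],\qquad U_i(a)=\mathbb E[t_i(a)-c_i(a_i)].\tag{1}$$
The *loss* of $a$ is $\max_{a^*}W(a^*)-W(a)$. A *coarse correlated equilibrium* is a distribution over profiles at which no agent gains by committing to a fixed action. Nash and correlated equilibria are special cases. As in Anonymous (2026), agents are risk neutral, must participate, and can receive negative payments.

**Assumptions.** Fix $p\in(1/2,1)$ and put $\gamma=\Phi^{-1}(p)$. Every question satisfies:

- **(A1)** Each agent has a reference distribution $\nu_i$ with $\nu_i(Y)=\max_b\nu_i(b)$, such that $\mu_i(a_i)(b)\le\nu_i(b)$ for every action and every $b\ne Y$.
- **(A2)** $\operatorname{Acc}(a)\ge p$ at every profile.

One may think of $\nu_i$ as the answer without reasoning. It can vary across agents and questions, so shared distractors and shared difficulty are allowed. The symmetric signal model of Anonymous (2026) satisfies (A1) with uniform $\nu_i$. Under (A2), the vote can remain wrong on a constant fraction of questions however large the swarm is.

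The requester knows only $n$, $L$ and $p$. Positive constants $c,C$ depend only on $L,p$ and can change between occurrences.

## 3 Do agreement payments buy the right reasoning?

Raw agreement pays a reward $r$ times the fraction of matching peers. Excess agreement subtracts the match rate across different questions. A third rule pays $r$ for matching the peers' plurality. All three can rank questions backwards.

**Proposition 1** (Constant loss under agreement)**.** *For all large $n$ there is an instance on which every correlated equilibrium of each of these rules, at every reward $r\ge0$, has expected loss at least $c$.*

Appendix A gives the proof. Peers are more reliable on easy questions, so any reward that buys reasoning on hard questions also buys it on easy ones, where it is wasted. Calibrating $r$ cannot repair this.

## 4 Can peer payments make every equilibrium efficient?

### 4.1 The payment rule

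The rule has one large parameter $\sigma$. Put
$$\eta=1/\sigma,\quad \rho=1-2\eta,\quad D=\sigma^3,\quad \gamma_1=\gamma-1/\sigma,\quad \beta=e^{-2\gamma\sigma}+n^{-1/4},\quad B=e^{\sigma^2/2+\sigma^{7/4}}.$$

**A price for each tally.** Fix a set $S$ of at least two labels. Let $H\subset\mathbb R^L$ consist of the vectors supported on $S$ whose coordinates sum to zero. Let $\Pi$ be the orthogonal projection onto $H$, and let $\varphi_H$ be the standard Gaussian density on $H$. For $y\in S$, define
$$V_y=\{z\in H:z_y>z_b\ \text{ for all }b\in S\setminus\{y\}\},\qquad A_y=\mathbf 1_{V_y}*\varphi_H .$$
Here $A_y(z)$ approximates the probability that $y$ wins when the normalized expected tally is $z$. The ideal price vector is therefore $\nabla A_Y(z)$.

We replace it by a function that does not refer to $Y$ and has bounded frequencies. Fix a nonnegative radial Schwartz function $\chi$ on $H$ with $\chi(0)>0$ and Fourier support in the unit ball. Let
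$$k(z)\ \propto\ \chi(z)\cos\Big(\sigma\sqrt{|z|^2-\gamma_1^2}\Big),\qquad \int_H k=1 .$$
This is a radial version of the Dolph–Chebyshev window (Dolph, 1946). Put $V_y'=V_y\cap\{|z|\le D^2\}$ and $K_y=\mathbf 1_{V'_y}*k$. Let $G_y$ be $\mathbf 1_{V_y'}*\nabla\varphi_H$ with frequencies of norm above $\sqrt{6\gamma\sigma}$ removed. With $e_y$ the coordinate vectors, define $F$ and its Fourier density $m$ by
$$F(z)=\sum_{y\in S}K_y(z)\big(G_y(z)+\beta\,\Pi e_y\big)=\int_H e^{\mathrm i\omega\cdot z}\,m(\omega)\,d\omega.\tag{2}$$

**Payments.** After collecting the answers, the requester proceeds as follows.

1. **Assign roles.** Independently make each agent a *scout*, *payee* or *grader*, with probabilities $\eta,\eta,\rho$. All agents still count in the delivered vote.
2. **Shortlist labels.** Let $N_b$ be $\eta^{-1}$ times the number of scouts answering $b$. Put $s=\sqrt{\max_bN_b}$ and $S=\{b:N_b\ge s^2-D\sqrt n\}$. If $|S|=1$ or $s^2<n/(2L)$, set $P=0$ and go to step 4.
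3. **Estimate prices.** Using the density $m$ for this $S$, compute the vector
$$P=\frac1{\eta s}\operatorname{Re}\int_H\ \prod_{j\text{ grader}}\Big(1+\frac{\mathrm i\,\omega_{R_j}}{\rho s}\Big)\,m(\omega)\,d\omega .\tag{3}$$
Replace $P$ by zero if $|P|>B$.
4. **Pay.** Each payee $i$ receives $P_{R_i}$. Every agent also receives $n^{-2}$ times the fraction of peers matching its answer.

The product in (3) has expectation close to $e^{\mathrm i\omega\cdot z}$, where $z$ is the normalized expected tally. On average, the rule evaluates $F$ without the noise that makes the vote unreliable.

### 4.2 The guarantee

**Theorem 2** (Marginal-contribution payments without labels)**.** *There are $C,C_0,\sigma_0$ such that, if $\sigma\ge\sigma_0$ and $\sigma^{C_0}\le n\le e^{\sigma^2}$, the following hold on every question.*

*(a) Whatever actions the peers choose, reporting $Y$ has strictly higher expected payment than reporting any other label.*

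*(b) For all profiles $a,a^*$, with $\varepsilon_0=\sigma^C(e^{-2\gamma\sigma}+n^{-1/4})$,*
$$\operatorname{Acc}(a^*)-\operatorname{Acc}(a)\le\sum_i\big[t_i(a_i^*,a_{-i})-t_i(a)\big]+\varepsilon_0 .\tag{4}$$

*(c) At every profile, $|\sum_it_i(a)|\le L/4$.*

Inequality (4) says that any joint improvement is matched by gains that agents can collect individually.

**Corollary 3** (Efficient equilibria and learning)**.** *Under the conditions of Theorem 2, every coarse correlated equilibrium has expected loss at most $\varepsilon_0$. For large $n$, choosing $\sigma=(\ln n)/(8\gamma)$ gives $\varepsilon_0\le n^{-1/4}(\ln n)^C$. If each controller runs EXP3 on its own payment minus cost, the expected average loss over $T$ questions is at most*
$$\varepsilon_0+5nB\sqrt{M\ln M/T}.\tag{5}$$

Appendices B and C prove both results.

**Reporting deviations.** Suppose that $Y$ is uniform and independent of difficulty, and that every action spreads its errors evenly over the wrong labels. The rule treats labels symmetrically. By (a), an agent's payment at each difficulty is then a constant plus a positive multiple of its accuracy. No answer-to-report rule raises accuracy in this model. Every equilibrium above therefore remains one when an agent can change its computation and reporting together.

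## 5 How many questions does learning require?

A *procedure* chooses each action profile from past actions, answers, costs and its own randomness. It may control all agents directly, but does not observe correct labels or difficulty. Let $T^*(\varepsilon)$ be the least horizon at which some procedure has expected average loss at most $\varepsilon$ on every instance with $n$ agents and menus of size at most $M$.

**Theorem 4** (Optimal learning horizon)**.** *Fix $L$, $p$ and $d\ge5$. Let $\varepsilon\to0$ with $\varepsilon^{-5}\le n\le\varepsilon^{-d}$ and $2\le M\le\varepsilon^{-d}$. Then*
$$\ln T^*(\varepsilon)=(1+o(1))\,\frac{\ln^2(1/\varepsilon)}{4\,\Phi^{-1}(p)^2}.\tag{6}$$
*Independent EXP3 controllers attain this horizon under the rule of Section 4. If payments may use the correct label, they reach loss $\varepsilon$ in $\varepsilon^{-O(1)}$ questions.*

Appendix D gives the proof. Selfishness and decentralization do not affect the leading constant, and neither does the number of labels. The superpolynomial horizon comes from the missing answer key, and it persists even if the vote is right 99% of the time on every question.

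The lower bound also survives a fixed amount of repetition. Giving the procedure $\ell$ independent answers from every agent, at no extra cost, only divides its exponent by $\ell$.

## 6 Toward deployable rules

**Reduce the stakes.** Total expected payment is bounded, but realized payments can be large and of either sign. The constants are not optimized, and the results give no numerical guarantee for a handful of models. They concern large swarms that cannot be enlarged at will. Once $\ell$ has order $\ln(1/\varepsilon)$, the enlarged vote is itself a reliable key.

**Handle shared misconceptions.** Suppose that on a fraction $\zeta$ of questions, (A1)–(A2) hold with a wrong label in place of $Y$. Measuring accuracy against that label changes each profile's welfare by at most $\zeta$. The loss bounds therefore grow by at most $2\zeta$. Correcting these answers requires outside information.

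**Limit coordinated reporting.** Our efficiency guarantee covers all equilibria over reasoning actions that satisfy (A1)–(A2). It does not exclude a population that relabels its answers together or coordinates on irrelevant features (Gao et al., 2016; Yu & Zhang, 2026).

**Conclusion.** Under (A1)–(A2), peer payments can steer selfish learners to a nearly efficient allocation of reasoning, even when their vote is often wrong. To leading order in the exponent, these learners need no more questions than a central planner without labels.

## A THE AGREEMENT COUNTEREXAMPLE

*Proof of Proposition 1.* Use two labels, with $Y$ uniform on them. An answer has *strength* $\theta$ if it is correct with probability $(1+\theta/\sqrt n)/2$. Questions are visibly hard or easy, with equal probability. Thinking raises strength from $\gamma+1$ to $\gamma+2$ on a hard question, and from $\gamma+3$ to $\gamma+4$ on an easy one. An action specifies the classes on which to think.

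With $\varphi=\Phi'$, let thinking cost $[\varphi(\gamma+2)+\varphi(\gamma+3)]/(2n)$. Put $g=[\varphi(\gamma+2)-\varphi(\gamma+3)]/2>0$. By Berry–Esseen, accuracy is $\Phi(\text{mean strength})+O(n^{-1/2})$, so (A1)–(A2) hold for large $n$. Suppose that fractions $x$ and $y$ of agents think on hard and easy questions, respectively. Comparison with $(x,y)=(1,0)$ gives loss at least
$$\tfrac g2(1-x+y)-O(n^{-1/2}).$$

Thinking raises an agent's payment by $r(2q-1)/(2\sqrt n)$. Here $q$ is the accuracy of a random peer, or of the peers' plurality. The cross-question term is constant because answers are marginally uniform. Every possible $q$ on an easy question exceeds every possible $q$ on a hard one.

If the largest gain on hard questions is below the cost, thinking on them is strictly dominated, so $x=0$. Otherwise, not thinking on easy questions is strictly dominated, so $y=1$. In both cases the loss is at least $g/2-O(n^{-1/2})$. □

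## B THE PRICE FUNCTION AND THE CURVATURE OF PLURALITY

Below, $\widetilde O(x)$ means a quantity of norm at most $\sigma^Cx$. The exponents do not depend on $C_0$. We choose $C_0$ and $\sigma_0$ last, as large as needed. For a complex vector $\zeta$, the identity $(\operatorname{Im}\sqrt u)^2=(|u|-\operatorname{Re}u)/2$ gives
$$\Big|\operatorname{Im}\sqrt{\textstyle\sum_j\zeta_j^2}\Big|\le|\operatorname{Im}\zeta|.\tag{7}$$

**Lemma 5** (Approximate prices)**.** *The density $m$ is supported in $|\omega|\le\sigma_1:=\sigma+1+\sqrt{6\gamma\sigma}$, and $\int|m|=\widetilde O(1)$. If $Y\in S$, $|z|\le D^2/2$ and $A_Y(z)\ge\Phi(\gamma_1)$, then*
$$F(z)=\sum_{y\in S}\big(\mathbf 1\{y=Y\}+\delta_y\big)\big(\nabla A_y(z)+\beta\,\Pi e_y\big)+\widetilde O(e^{-3\gamma\sigma}),\qquad \delta_y=\widetilde O(e^{-\gamma\sigma}).\tag{8}$$

*Proof.* The cosine factor of $k$ extends to an entire function of $\zeta$. By (7), applied to $(\zeta,\mathrm i\gamma_1)$, its modulus is at most $e^{\sigma(|\operatorname{Im}\zeta|+\gamma_1)}$. The Paley–Wiener–Schwartz theorem puts its Fourier support in the ball of radius $\sigma$. Hence $k$ has frequencies of norm at most $\sigma+1$.

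The cosine is positive for $|z|\le\gamma_1$ and has modulus at most one elsewhere. It is at least $e^{\gamma\sigma-2}/2$ for $|z|\le1/\sigma$. The normalizing integral is thus at least $c\sigma^{-L}e^{\gamma\sigma}$, which gives
$$\int_{|z|\ge\gamma_1}|k|=\widetilde O(e^{-\gamma\sigma}),\qquad\int|k|\le2 .$$
Each $V_y'$ has volume $\widetilde O(1)$. The Fourier transforms of $K_y$ and $G_y$ therefore have $L^1$ norm $\widetilde O(1)$. Convolving them proves the claims about $m$.

For $b\in S\setminus\{Y\}$ we have $A_Y(z)\le\Phi((z_Y-z_b)/\sqrt2)$. The open ball of radius $\gamma_1$ around $z$ therefore lies in $V'_Y$ and misses the other cones. It follows that $K_y(z)=\mathbf 1\{y=Y\}+\widetilde O(e^{-\gamma\sigma})$.

Finally, replacing $V_y$ by $V_y'$ changes $\nabla A_y(z)$ by at most $\int_{|u|\ge D^2/2}|\nabla\varphi_H|$. Removing the high frequencies changes it by at most $\sigma^C\int_{|\omega|>\sqrt{6\gamma\sigma}}|\omega|e^{-|\omega|^2/2}\,d\omega$. Both are $\widetilde O(e^{-3\gamma\sigma})$. □

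The next lemma explains why errors $\delta_y$ cost only their square.

**Lemma 6** (Curvature)**.** *Let $z,v\in H$ with $A_Y(z)\ge\Phi(\gamma/2)$. For $b\in S\setminus\{Y\}$, put*
$$d_b=z_Y-z_b,\qquad x_b=v_Y-v_b,\qquad \pi_b=\partial A_Y/\partial d_b,\qquad X=\sum_b\pi_b|x_b|.$$
*Then $|\nabla A_y(z)\cdot v|\le LX$ for every $y\in S$. If also $A_Y(z+v)\ge\Phi(\gamma/2)$ and all $|\delta_y|\le\Delta$, then*
$$A_Y(z+v)-A_Y(z)\le\Big(\nabla A_Y(z)+\sum_y\delta_y\nabla A_y(z)\Big)\cdot v+C\Delta^2(1+|v|).\tag{9}$$

*Proof.* Write $h=\varphi/\Phi$ and $w(t)=-h'(t)=h(t)(t+h(t))$. We use standard properties of this inverse Mills ratio. We have $0<w<1$, so $h$ decreases and $t+h(t)$ increases. On $t\le0$, we have $w\ge c$ and $h(t)\le1+|t|$. Note that $A_Y(z)>1/2$ forces every $d_b>0$.

**Comparing gradients.** We have $A_y(z)=\int\varphi(t-z_y)\prod_{b\in S\setminus\{y\}}\Phi(t-z_b)\,dt$. Differentiation gives
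$$\nabla A_y\cdot v=\sum_{b\ne y}\pi_{yb}(v_y-v_b),\qquad \pi_{yb}=\int h(t-z_y)h(t-z_b)\prod_{j\in S}\Phi(t-z_j)\,dt,$$
with $\pi_{Yb}=\pi_{bY}=\pi_b$. Since $h$ decreases and $z_Y$ is the largest coordinate on $S$, we have $\pi_{yb}\le\min(\pi_y,\pi_b)$ for $y,b\ne Y$. This proves the first claim.

**A second-derivative bound.** Write $A=A_Y=\int\varphi(t)\prod_b\Phi(t+d_b)\,dt$, and let primes denote derivatives in direction $v$. Ehrhard's (1983) inequality says that $\Phi^{-1}$ of Gaussian measure is concave under Minkowski averages of convex sets. Applied to translates of $V_Y$, it shows that $r=\Phi^{-1}(A)$ is concave. Thus $\mathcal K=\{A\ge\Phi(\gamma/2)\}$ is convex. On $\mathcal K$,
$$A''\le-\frac{r}{\varphi(r)}A'^2\le-\gamma A'^2,\qquad\text{so}\qquad -(\ln A)''=\frac{-A''}{A}+\frac{A'^2}{A^2}\le(2+4/\gamma)(-A'').$$

Let $t$ have density $\varphi(t)\prod_b\Phi(t+d_b)/A$, which is at most $2\varphi(t)$. Write $h_b=h(t+d_b)$ and $w_b=w(t+d_b)$. Then
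$$-(\ln A)''=\mathbb E\sum_bw_bx_b^2-\operatorname{Var}\Big(\sum_bh_bx_b\Big).$$
The Brascamp–Lieb (1976) inequality states that $\operatorname{Var}f\le\mathbb E[(df/dt)^2/(d^2V/dt^2)]$ for a density $e^{-V}$ with $d^2V/dt^2>0$. Together with Cauchy–Schwarz, it bounds this variance by
$$\mathbb E\,\frac{(\sum_bw_bx_b)^2}{1+\sum_bw_b}\le\Big(1-\frac1L\Big)\,\mathbb E\sum_bw_bx_b^2 .$$
Hence $-A''\ge c\sum_bx_b^2\,\mathbb Ew_b$.

Since $d_b>0$, the listed properties give $h_b^3/w_b^2\le C(1+|t|)^3$. By Hölder's inequality,
$$\pi_b=A\,\mathbb Eh_b\le(\mathbb Ew_b)^{2/3}\big(\mathbb E[h_b^3/w_b^2]\big)^{1/3}\le C(\mathbb Ew_b)^{2/3}.$$
Therefore $-A''\ge c\sum_b\pi_b^{3/2}x_b^2$ throughout $\mathcal K$.

**Integrating along the segment.** Each $\pi_b$ is nonnegative on $H$ and has bounded second derivatives. Taylor's theorem gives $|\nabla\pi_b|^2\le C\pi_b$, so $\sqrt{\pi_b}$ is Lipschitz. Thus $\pi_b(z+\tau v)\ge\pi_b(z)/4$ for $0\le\tau\le c\sqrt{\pi_b(z)}/(1+|v|)$, and we may take this endpoint to be at most $1/2$. The segment from $z$ to $z+v$ lies in $\mathcal K$. For every $b$,
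$$J:=A(z)+\nabla A(z)\cdot v-A(z+v)=\int_0^1(1-\tau)\big(-A''(z+\tau v)\big)\,d\tau\ \ge\ \frac{c\,\pi_b(z)^2x_b^2}{1+|v|}.$$
Consequently $J\ge cX^2/(1+|v|)$. By the first claim, the left side of (9) minus its linear term is at most $L^2\Delta X-J$. Maximizing over $X$ gives $C\Delta^2(1+|v|)$. □

## C PROOF OF THE EFFICIENCY GUARANTEE

*Proof of Theorem 2.* Fix a question and a profile $a$. Put $\mu_i=\mu_i(a_i)$, $\lambda=\sum_i\mu_i$ and $u_i=\mu_i(Y)-\nu_i(Y)$. By (A1),
$$\lambda_Y\ge n/L,\qquad\|\mu_i-\nu_i\|_1=2u_i,\qquad\mu_i(Y)-\mu_i(b)\ge u_i\ge0\quad(b\ne Y).\tag{10}$$
Even before truncation, (3) has norm at most $e^{C\sigma^2}$, because $s^2\ge n/(2L)$. Also $n\le e^{\sigma^2}$. An event of probability $Ce^{-c\sigma^4}$ thus contributes at most $e^{-\sigma^3}$ to any expected payment or sum of payments. We call such events and contributions *negligible*.

**The shortlist.** By Hoeffding's inequality, $|N_b-\lambda_b|\le D\sqrt n/4$ for every $b$, except with probability $2Le^{-\sigma^4/8}$. On this event $Y\in S$, $|s^2-\lambda_Y|\le D\sqrt n/4$ and $s^2\ge n/(2L)$. Moreover,
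$$\lambda_Y-\lambda_b\le\tfrac32D\sqrt n\quad(b\in S),\qquad\lambda_Y-\lambda_b\ge\tfrac12D\sqrt n\quad(b\notin S).\tag{11}$$
For any fixed set $S\ni Y$ satisfying (11), a label outside $S$ ties or beats $Y$ with negligible probability. If $|S|\ge2$, then (10) gives
$$\sum_i|\Pi\mu_i|\le\sum_{b\in S}(\lambda_Y-\lambda_b)\le CD\sqrt n,\qquad\sum_iu_i\le\tfrac32D\sqrt n .\tag{12}$$

In particular, $\sum_i|\Pi\mu_i|^2\le CD\sqrt n$. Apply Hoeffding's inequality to the role indicators, for each coordinate and each such set $S$. Outside a negligible event,
$$\frac1\rho\sum_{j\text{ grader}}\Pi\mu_j\quad\text{and}\quad\frac1\eta\sum_{i\text{ payee}}\Pi\mu_i\quad\text{both equal}\quad\Pi\lambda+\widetilde O(n^{1/4}).\tag{13}$$
Call the roles and scout answers *good* if all these estimates hold. Given good data with $|S|\ge2$, define
$$z=\Pi\lambda/s,\qquad\hat z=\frac1{\rho s}\sum_{j\text{ grader}}\Pi\mu_j=z+\widetilde O(n^{-1/4}).$$
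Both vectors have norm at most $CD$.

**Gaussian approximation.** Hold $S$ and $s$ fixed, and consider fresh answers with distributions $\mu_i$. The vector $\Pi\sum_ie_{R_i}/s$ has mean $z$. By (11) and (12), its covariance on $H$ is
$$s^{-2}\Big[\Pi\operatorname{diag}(\lambda)\Pi-\sum_i(\Pi\mu_i)(\Pi\mu_i)^\top\Big]=I+\widetilde O(n^{-1/2}).$$
For independent centered vectors $X_i$ whose sum has invertible covariance $\Sigma$, Bentkus (2005) bounds the Gaussian approximation error on convex sets by $C\sum_i\mathbb E|\Sigma^{-1/2}X_i|^3$. Here this is $O(n^{-1/2})$. Replacing the covariance by $I$ adds $\widetilde O(n^{-1/2})$. Apply these bounds to $V_Y$ and its closure. The probability that $Y$ wins among the labels of $S$ is then
$$\operatorname{Acc}_S(\mu)=A_Y(z)+\widetilde O(n^{-1/2}).\tag{14}$$
Since $\operatorname{Acc}_S\ge\operatorname{Acc}\ge p$, we obtain $A_Y(\hat z)\ge p-\widetilde O(n^{-1/4})\ge\Phi(\gamma_1)$. Lemma 5 therefore applies at $\hat z$.

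**The expected price.** Outside a negligible event, every label receives at most $\lambda_Y+D\sqrt n$ votes. With good data, the product in (3) then has modulus at most
$$\exp\Big(\frac{|\omega|^2(\lambda_Y+D\sqrt n)}{2\rho^2s^2}\Big)\le\exp\big(\tfrac12\sigma_1^2(1+C/\sigma)\big)\le e^{\sigma^2/2+C\sigma^{3/2}}.$$
Hence $|P|\le B$. Truncation has a negligible effect, and we ignore it.

Condition on good data with $|S|\ge2$. The graders' answers remain independent. The product has expectation $\prod_j(1+\mathrm i\xi_j)$, where $\xi_j=\omega\cdot\Pi\mu_j/(\rho s)$. We have $\sum_j\xi_j=\omega\cdot\hat z$, and (12) gives $\sum_j\xi_j^2=\widetilde O(n^{-1/2})$. Taking logarithms shows that the expectation is $e^{\mathrm i\omega\cdot\hat z}+\widetilde O(n^{-1/2})$. Therefore
$$\eta s\,\mathbb E[P\mid\text{data}]=F(\hat z)+\widetilde O(n^{-1/2}).\tag{15}$$

**Part (a).** A payee's own answer does not enter $P$. Fix $b\ne Y$ and take $v=\Pi(e_Y-e_b)$. All the increments $x$ in Lemma 6 are nonnegative, so $\nabla A_Y(\hat z)\cdot v=X$. Also $\Pi e_Y\cdot v\ge1/2$. With $\Delta=\widetilde O(e^{-\gamma\sigma})$, equations (8) and (15) give
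$$\eta s\,\mathbb E[P_Y-P_b\mid\text{data}]\ge(1-L^2\Delta)X+\beta(\tfrac12-2L\Delta)-\widetilde O(e^{-3\gamma\sigma}+n^{-1/2})\ge0 .$$
If $|S|=1$, the price difference is zero.

The agreement bonus outweighs the negligible terms. First, $\lambda_Y-\lambda_b>2$. Otherwise the tally difference would have mean in $[0,2]$ and variance at least $n/L-2$, and Berry–Esseen would give $\operatorname{Acc}(a)\le1/2+O(n^{-1/2})<p$. The gap summed over any agent's peers therefore exceeds one. The bonus favors $Y$ by at least $n^{-3}\ge e^{-3\sigma^2}$, which proves (a).

**Part (b).** Define $\mu_i^*,u_i^*,\lambda^*$ from $a^*$ in the same way. We may assume $\sum_iu_i^*\le D\sqrt n$. If not, replace each $\mu_i^*$ by $\nu_i+\kappa(\mu_i^*-\nu_i)$, with $\kappa\in(0,1)$ chosen to give equality. By (a), this lowers each deviation payment. By (10) and Hoeffding's inequality, the new accuracy is at least $1-Le^{-D^2/2}\ge p$. It therefore suffices to prove (4) for the new distributions, which need not belong to the menus.

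For a set $S$ as in (12), we now have $\sum_i\|\mu_i^*-\mu_i\|_1\le5D\sqrt n$. Thus $\sum_i|\Pi\mu_i^*|\le CD\sqrt n$, and $|\lambda_b^*-s^2|\le CD\sqrt n$ for $b\in S$. The proofs of (13) and (14) apply to $\mu^*$. Add (13) for $\mu^*$ to the definition of good data.

Apart from bonuses totaling at most $1/n$, the sum in (4) equals
$$\mathbb E\Big[P\cdot\sum_{i\text{ payee}}(\mu_i^*-\mu_i)\Big],\tag{16}$$
where $P$ is generated under $a$. We bound its conditional value for all good data.

If $|S|=1$, that value is zero. By (11), $1-\operatorname{Acc}(a)$ is negligible, so the required inequality holds.

If $|S|\ge2$, put $z^*=\Pi\lambda^*/s$ and
$$v=\frac1{\eta s}\sum_{i\text{ payee}}\Pi(\mu_i^*-\mu_i)=z^*-z+\widetilde O(n^{-1/4}).$$
Then $|v|=\widetilde O(1)$, and (14) gives $A_Y(\hat z+v)\ge\Phi(\gamma/2)$. Since $P\in H$, equations (15), (8) and (9) bound the conditional value of (16) below by
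$$A_Y(\hat z+v)-A_Y(\hat z)-\widetilde O(\beta+\Delta^2)\ \ge\ \operatorname{Acc}_S(\mu^*)-\operatorname{Acc}_S(\mu)-\widetilde O(\beta).$$
Finally, $\operatorname{Acc}_S(\mu^*)\ge\operatorname{Acc}(\mu^*)$, while $\operatorname{Acc}_S(\mu)-\operatorname{Acc}(\mu)$ is negligible by (11). Averaging over the data proves (b).

**Part (c).** Given good data with $|S|\ge2$, equations (13), (15) and (8) show that the payees' total expected price is
$$\nabla A_Y(\hat z)\cdot\hat z+\widetilde O(e^{-\gamma\sigma}+n^{-1/4}).$$
The first term is $\sum_b\pi_bd_b$, where $d_b>0$ and $0\le\pi_b\le e^{-d_b^2/4}/(2\sqrt\pi)$. Each of its at most $L-1$ summands lies in $[0,1/4]$. Bonuses and errors total less than $1/4$. □

*Proof of Corollary 3.* Subtract the cost differences from (4) and average over questions. For an optimal $a^*$,
$$W(a^*)-W(a)\le\sum_i\big[U_i(a_i^*,a_{-i})-U_i(a)\big]+\varepsilon_0 .$$
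At a coarse correlated equilibrium, each summand has nonpositive expectation.

For payoffs in an interval of length one, EXP3 tuned to horizon $T$ has expected regret at most $\sqrt{2TM\ln M}$ against each fixed action, even when the environment adapts (Bubeck & Cesa-Bianchi, 2012, Theorem 3.1). Our realized utilities lie in an interval of length $3B$. Averaging the displayed inequality over rounds gives (5). □

## D THE LEARNING HORIZON

**Lemma 7** (Two indistinguishable instances)**.** *Fix $\ell\ge1$, and let constants also depend on $\ell$. For $\sigma\ge\sigma_0$ and $n\ge\sigma^{C_0}$, there are two instances with two actions per agent and the following property. Any procedure that sees $\ell$ independent answers per agent and question, for $T\le c\sigma^{-8}e^{\sigma^2/\ell}$ questions, has expected average loss at least $c\sigma^{-19}e^{-2\gamma\sigma}$ on one of them.*

*Proof.* Put $\gamma_2=\gamma+1/\sigma$. Choose $\Lambda\in[\sigma^2,\sigma^2+1]$ with $\sigma\sqrt{\Lambda^2-\gamma_2^2}\in\pi\mathbb Z$. Use only two labels, written $\pm1$, with $Y$ uniform. A question has a hidden parameter $\theta\in[\gamma_2,\Lambda]$. In the terminology of Appendix A, the high setting has strength $\theta$ and the low setting has strength $(1-\kappa)\theta$. We choose $\kappa$ and the costs at the end.

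For $x\in\{\pm1\}^{\ell n}$, define
$$f_x(z)=\prod_j\frac{1+x_jz/\sqrt n}{2},\qquad \bar f_x(z)=\frac{f_x(z)+f_x(-z)}2 .$$
Then $\bar f_x(\theta)$ is the probability of answers $x$ when all agents use the high setting.

**A signed measure.** Let $\Gamma$ be the positively oriented boundary of the rectangle $|\operatorname{Re}z|\le\Lambda$, $|\operatorname{Im}z|\le\sigma/\ell$. Put
$$Q(z)=\frac{z\,e^{-z^2/\sigma^2}}{\cos\big(\sigma\sqrt{z^2-\gamma_2^2}\big)} .$$
This function is odd and meromorphic. Its poles inside $\Gamma$ are simple and lie at points $\pm\theta_j$ with $\gamma_2<\theta_j<\Lambda$. There are at most $\sigma\Lambda$ pairs. Both poles of a pair have the same real residue $r_j$, with $|r_j|\le\Lambda/\sigma$. Thus $\xi_0=\sum_jr_j\delta_{\theta_j}$ has total variation at most $\Lambda^2$. For even entire $f$,
$$\int f\,d\xi_0=\frac1{4\pi\mathrm i}\oint_\Gamma Qf\,dz .\tag{17}$$

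We claim that $|Q|\le C\Lambda e^{-\sigma^2/\ell}$ on $\Gamma$. Applying (7) to $(\sqrt{z^2-\gamma_2^2},\gamma_2)$ gives $|\operatorname{Im}\sqrt{z^2-\gamma_2^2}|\ge|\operatorname{Im}z|$. On the horizontal sides, the cosine therefore has modulus at least $\sinh(\sigma^2/\ell)$, while the exponential has modulus at most $e$. On the vertical sides, $\sqrt{z^2-\gamma_2^2}=\pm z+O(1/\Lambda)$. The real part of the cosine's argument is then within $O(1/\sigma)$ of $\pi\mathbb Z$, so the cosine has modulus at least $1/2$. The exponential there has modulus at most $e^{1-\sigma^2}$. This proves the claim.

**Answers barely detect it.** On $\Gamma$, bounding each factor gives
$$|f_x(z)|\le f_x(\operatorname{Re}z)\exp\Big(\frac{\ell(\operatorname{Im}z)^2}{2(1-\Lambda/\sqrt n)^2}\Big)\le Ce^{\sigma^2/(2\ell)}f_x(\operatorname{Re}z).\tag{18}$$
For real $|t|\le\Lambda$,
$$\bar f_x(t)=2^{-\ell n}(1-t^2/n)^{\ell n/2}\cosh\Big(\operatorname{artanh}(t/\sqrt n)\sum_jx_j\Big).$$
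Hence $\bar f_x(t)\le C\bar f_x(\gamma_2)$ when $|t|\le\gamma_2$.

Let $\mathsf P_0$ be the distribution of $\max(|\operatorname{Re}z|,\gamma_2)$ for $z$ uniform on $\Gamma$ by arc length. Equations (17) and (18) give, for every $x$,
$$\Big|\int\bar f_x\,d\xi_0\Big|\le\tau\int\bar f_x\,d\mathsf P_0,\qquad\tau=C\sigma^4e^{-\sigma^2/(2\ell)} .$$
Summing over $x$ shows that the total mass $m_0$ of $\xi_0$ satisfies $|m_0|\le\tau$.

The measure $\xi=\xi_0-m_0\mathsf P_0$ has mass zero. With $\xi^\pm$ its positive and negative parts, define two distributions of $\theta$:
$$\mathsf P_\pm=(\mathsf P_0+\xi^\pm)/Z,\qquad Z=1+\|\xi\|/2\le C\sigma^4 .$$
We have $\mathsf P_+-\mathsf P_-=\xi/Z$ and $\mathsf P_-\ge\mathsf P_0/Z$. The likelihood ratio of the resulting answer distributions therefore lies in $[1-2\tau,1+2\tau]$. Their KL divergence is at most $4\tau^2$. By Pinsker's inequality, the answers to $T\le1/(8\tau^2)$ questions have total variation distance at most $1/2$.

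**Welfare detects it.** Put $n_0=\lfloor(n-1)/2\rfloor$ and $\psi(z)=z(1-z^2/n)^{n_0}$. As in (18), $|\psi|\le C\Lambda e^{\sigma^2/(2\ell)}$ on $\Gamma$. Integrate $Q\psi$ around the right half of the rectangle, whose left side is on the imaginary axis:
$$\int\psi\,d\xi_0=\frac1{2\pi}\int_{-\sigma/\ell}^{\sigma/\ell}\frac{y^2e^{y^2/\sigma^2}(1+y^2/n)^{n_0}}{\cosh\big(\sigma\sqrt{y^2+\gamma_2^2}\big)}\,dy+\widetilde O(e^{-\sigma^2/(2\ell)}).$$
The integrand is nonnegative, and $|y|\le1/\sigma$ contributes at least $c\sigma^{-3}e^{-\gamma\sigma}$. Also $0\le\psi\le C$ on $[0,\Lambda]$.

Let $b_n=(2n_0+1)\binom{2n_0}{n_0}4^{-n_0}/(2\sqrt n)$, which tends to $1/\sqrt{2\pi}$. Put $v_\pm=b_n\int\psi\,d\mathsf P_\pm$. Then
$$c\sigma^{-7}e^{-\gamma\sigma}\le g:=v_+-v_-\le C .$$
Set $\kappa=g/\sigma^5$. In both instances the low setting is free and the high setting costs $\kappa(v_++v_-)/(2n)$. Assumption (A1) holds with $\nu_i$ uniform on the two labels. All strengths are at least $\gamma+1/(2\sigma)$, so monotonicity of majority and Berry–Esseen give (A2).

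When every agent has strength $\theta$, the derivative of majority accuracy in $\theta$ is $b_n(1-\theta^2/n)^{n_0}$. For even $n$, this uses the fact that fair tie breaking gives the same accuracy as $n-1$ voters. Moving a fraction $\alpha$ of agents to the low setting therefore changes accuracy by
$$-\alpha\kappa\,b_n\psi(\theta)+O(\kappa^2\Lambda^2).$$
To justify the remainder, put $u=\theta/\sqrt n$. The likelihood ratio is $\prod_{i\text{ low}}(1-\kappa uX_i)$, where the variables $X_i=(YR_i-u)/(1-u^2)$ are independent and centered, with variance at most two. The terms of degree at least two have $L^2$ norm at most $(e^V-1-V)^{1/2}\le V$, where $V=2\kappa^2\Lambda^2\le1$.

Including costs and using $\kappa\Lambda^2=O(g/\sigma)$, welfare in the two instances satisfies
$$W_\pm(a)-W_\pm(\text{all high})=\kappa g\big(\mp\alpha/2+O(1/\sigma)\big).$$

**The procedure must err.** A low answer can be simulated from a high one by replacing it with a fair coin with probability $\kappa$. Costs are the same in both instances. The procedure's whole history is thus a randomized function of the all-high answers. If $\bar\alpha$ is its average fraction of low settings, then $\mathbb E_+\bar\alpha+1-\mathbb E_-\bar\alpha\ge1/2$.

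Compare the procedure with the all-high profile in the first instance, and with the all-low profile in the second. The two losses sum to at least $\kappa g(1/4-O(1/\sigma))$. One of them is at least $\kappa g/10\ge c\sigma^{-19}e^{-2\gamma\sigma}$. □

*Proof of Theorem 4.* For a large constant $C'$, put
$$\sigma_\pm=\frac{\ln(1/\varepsilon)\pm C'\ln\ln(1/\varepsilon)}{2\gamma}.$$
For small $\varepsilon$, both values satisfy $\sigma^{C_0}\le n\le e^{\sigma^2}$.

At $\sigma_-$, Lemma 7 gives loss above $\varepsilon$ for every $T\le c\sigma_-^{-8}e^{\sigma_-^2/\ell}$. Taking $\ell=1$ proves the lower bound in (6). General $\ell$ gives the statement about repeated answers.

At $\sigma_+$, Theorem 2 has $\varepsilon_0\le\varepsilon/2$, since $n^{-1/4}\le\varepsilon^{5/4}$. By (5), it suffices to take $T\ge100\,n^2B^2M\ln M/\varepsilon^2$. The logarithm of this bound is $\sigma_+^2+O(\sigma_+^{7/4})$, which proves the upper bound.

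If the correct label is available, replace $K_y$ in (2) by $\mathbf 1\{y=Y\}$. Then (8) holds with every $\delta_y=0$. All frequencies now have norm at most $\sqrt{6\gamma\sigma}$, with an atom at zero for the constant term. The proof of Theorem 2 applies unchanged, and every payment has magnitude at most $e^{C\sigma_+}=\varepsilon^{-O(1)}$. Using this bound in place of $B$ in (5) gives a polynomial horizon. □
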